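# Optimal Foraging under Diminishing Rewards Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

When each visit to a state multiplies its reward by a factor $\lambda$, policies can be evaluated with the $\lambda$ representation ($\lambda$R), which interpolates between the first-occupancy representation ($\lambda=0$) and the successor representation ($\lambda=1$). At both endpoints, finding an optimal action is a finite problem. We show that at every rational $\lambda$ in between it is undecidable, for every rational discount factor in $(0,1)$. This holds in a single empty, finite, deterministic gridworld, with the non-negative reward vector as the only input. The reason is that a forager choosing among equally short routes can be made to run an arbitrary program, with its own visit counts as memory. It follows that no finite library of policies makes policy composition exact. If harvesting instead requires a deliberate action, the problem is decidable.

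## 1 Introduction

A berry picker crossing a field to the next good bush has many equally short routes, and may as well take one that passes some stray fruit. What she takes on this crossing changes which route is best on the next. The field therefore keeps a record of her decisions, and by acting well she consults it.

Moskovitz et al. [1] brought this kind of depletion into reinforcement learning (RL) as a model of *diminishing marginal utility* (DMU). Their $\lambda$R generalizes the successor representation (SR) [2] and the first-occupancy representation (FR) [3]. Although the rewards depend on unbounded visit counts, one finite matrix evaluates a stationary policy on every reward vector. They use it for policy improvement and composition, and propose it as a basis for predicting where foragers should go.

It is natural to ask whether *optimal control* has a finite description too. Known lower bounds for related planning problems concern running time [4–6]. The closest exact theory is encouraging: for searching boxes with switching costs, there are conditions under which an optimal plan is eventually periodic and can be found by a finite comparison [7, 8].

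We show that no such description exists. For all rational $\lambda,\gamma\in(0,1)$, there is an empty square room in which no algorithm can always select an optimal first step (Section 3). To our knowledge, this is the first undecidability result for diminishing rewards. We prove it by expressing computation as a cycle of choices among small rewards (Section 4), and then placing large rewards so that an optimal agent meets those choices in order (Section 5). Finally, we draw consequences for policy composition and identify the feature of the model that is responsible (Section 6).

## 2 Preliminaries

**Diminishing Rewards** A *room* is a finite square $\mathcal S\subset\mathbb Z^2$ without interior walls. The actions *up*, *down*, *left*, *right* and *stay* are deterministic, and a move into the boundary leaves the agent in place. We write $d$ for the $\ell_1$ distance and call $h(x,y)=x+y$ the *height* of a cell. Given initial rewards $\bar r\ge0$, a time step spent at $s$ pays $\lambda^j\bar r(s)$, where $j$ is the number of earlier steps spent at $s$. All cells share the same $\lambda$, and the discount factor is $\gamma$.

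**Value Decomposition** For a set of times $I=\{t_0<t_1<\cdots\}$, let $F(I)=\sum_j\lambda^j\gamma^{t_j}$. The $\lambda$R of a trajectory $\tau=(s_0,s_1,\dots)$ is $\Phi^\tau_\lambda(s)=F(\{t:s_t=s\})$, and its return is $\bar r^\top\Phi_\lambda^\tau$. Termwise comparison gives

$$I\subsetneq I'\ \Longrightarrow\ F(I)<F(I'),\tag{2.1}$$

$$F(I)\le\gamma^{\min I}\,\frac{1-(\lambda\gamma)^{|I|}}{1-\lambda\gamma}.\tag{2.2}$$

An optimal trajectory exists by compactness, and no randomized or history-dependent policy does better. Every suffix of an optimal trajectory is optimal for the rewards then current. An action is *optimal* if some optimal trajectory begins with it.

**Counter Machines** A counter machine has states $0,\dots,J-1$ and $\ell\ge1$ non-negative integer counters. Its state and the set of nonzero counters determine its next state and a change of $-1$, $0$ or $1$ to each counter. A zero counter is never decremented. On input $n$, the machine starts in state $0$ with counters $(n,0,\dots,0)$. Two absorbing states are called *accept* and *reject*. Every partial computable function from $\mathbb N$ to $\{\text{accept},\text{reject}\}$ is computed by such a machine [9].

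## 3 Optimal Control under DMU

**Problem Statement** Fix rational $\lambda,\gamma\in(0,1)$, a room and a start cell $s_0$. Given a non-negative rational vector $\bar r$, we want an optimal action at $s_0$. For $\lambda=1$, this would be an ordinary Markov decision process (MDP). For $\lambda=0$, it would suffice to compare the finitely many orders in which cells can first be visited.

**Optimal Foragers Can Compute** Between these endpoints, we have the following result. All proofs are in Appendix A.

**Theorem 3.1 (Simulation).** *Fix rational $\lambda,\gamma\in(0,1)$ and a counter machine. There are a room, a start cell $s_0$ and non-negative rational reward vectors $\bar r_0,\bar r_1,\dots$ with the following properties. The vector $\bar r_n$ is obtained from $\bar r_0$ by multiplying the reward of one fixed cell by $\lambda^n$.*

1. *Under $\bar r_n$, the set of optimal actions at $s_0$ is $\{\text{right}\}$ if the machine accepts $n$, $\{\text{up}\}$ if it rejects $n$, and $\{\text{right},\text{up}\}$ if it does neither.*
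2. *There are two fixed rewarded cells $b,c$ such that, if the machine accepts $n$, every optimal trajectory at some point goes from $b$ to $c$ with no rewarded cell in between. Otherwise, none does. This remains true if each reward is multiplied by its own factor in $[1-\epsilon_0,1+\epsilon_0]$, where $\epsilon_0>0$ does not depend on $n$.*

**Corollary 3.2 (Undecidability).** *For all rational $\lambda,\gamma\in(0,1)$, there are a room and a start cell for which deciding from $\bar r$ whether a given action is optimal is $\Pi^0_1$-complete. Moreover, no algorithm that always halts returns an optimal action, even if it need only be correct when that action is unique.*

In particular, the planning horizon needed to choose the first step is not bounded by any computable function of the rewards.

## 4 Computing with Visit Counts

The construction uses large rewards, which we call *patches*, and very small ones, which we call *crumbs*. The patches dictate an itinerary. The crumbs decide between shortest paths along it and carry out the computation. We first describe the crumbs without reference to geometry.

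**Menus** Let $m=\ell+3$. The set $\mathcal C$ of crumbs consists of a *bus* $b_0,\dots,b_{m+1}$ and *registers* $c_1,\dots,c_m$. The registers $c_1,c_2$ are *flags* for acceptance and rejection, $c_3$ holds the machine state, and $c_4,\dots,c_m$ hold the counters. A *menu* offers one or two sets of crumbs, called its *sides*. We use three kinds:

- a *singleton* $\{a\}$, for $a\in\mathcal C$;
- a *plain fork* $\{b_i\}\mid\{b_{i+1}\}$, for $0\le i\le m$;
- a *register fork* $\{b_i,c_i\}\mid\{b_{i+1}\}$, for $1\le i\le m$.

**Definition 4.1 (Instruction).** An instruction consists of a fork whose sides are labeled as source $C$ and target $C'$, two *tested* crumbs $a\in C$ and $a'\in C'$, and an integer $\theta$. It acts on $z\in\mathbb Z^{\mathcal C}$. If $z(a)-z(a')>\theta$, it *fires* and replaces $z$ by $z-\mathbf 1_C+\mathbf 1_{C'}$. Otherwise it does nothing.

**Lemma 4.1 (Program).** *There are a finite list of instructions and a constant $B$ with the following properties. Suppose that the bus is zero, the flags are non-negative, and $z(c_3),\dots,z(c_m)$ is a machine configuration.*

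1. *Running the list performs one machine step and returns the bus to zero.*
2. *Throughout, bus entries lie in $\{-1,0,1\}$ and all entries are at least $-B$.*
3. *Flags are never tested and occur only in targets. An instruction involving $c_1$ (respectively $c_2$) fires if and only if the step begins in the accept (respectively reject) state.*

**From Instructions to Preferences** We want the agent to take $C'$ when an instruction fires and $C$ otherwise. To arrange this, we use singletons to deplete the crumbs by known amounts before each fork.

Give the non-flag crumbs distinct rational numbers $\mu_a\in(\lambda,1)$. No ratio $\lambda^j\mu_a/\mu_{a'}$ with $a\ne a'$ and $j\in\mathbb Z$ equals $1$. Let $\nu$ be the largest such ratio below $1$, and choose an integer $M$ with $\lambda^{M-B-2}\le(1-\nu)/3$.

Along a list of menus, let the *offset* $o(a)$ count the menus so far that were either $\{a\}$ or a fork with $a$ in its source. List the forks of Lemma 4.1 in order. Before each one, insert singletons so that its tested crumbs satisfy

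$$o(a')-o(a)=\theta+\mathbb 1(\mu_a<\mu_{a'}),\qquad o(e)\ge\max\{o(a),o(a')\}+M\quad\text{for all }e\ne a,a'.\tag{4.1}$$

After the last fork, add singletons until all offsets are equal. Finally, append $\delta$ singletons of every crumb, ending with $\{c_2\}$. The integer $\delta\ge1$ is chosen in Section 5.2.

We call the resulting list a *round*. It has $K=K_0+|\mathcal C|\delta$ menus, where $K_0$ does not depend on $\delta$. A round raises all offsets equally, so (4.1) holds in every repetition.

## 5 Building the Room

### 5.1 Layout

Discounting makes a distant large reward equivalent to a nearby small one. Scaling the reward at each patch $u$ by $\gamma^{\varphi(u)}$ therefore replaces distance by the *effective distance*

$$D(u,w)=d(u,w)+\varphi(w)-\varphi(u).$$

We use this freedom to make all legs of a tour effectively equal in length, although a few are physically long enough to cross the whole region containing the crumbs.

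**Lemma 5.1 (Layout).** *Take a list of $K$ menus ending in $\{c_2\}$ and a positive multiple $L$ of $16$. One can place the crumbs, a start $s_0$ and patches $u_0,\dots,u_{P-1}$ at distinct cells of a room, and define an integer-valued $\varphi$ on $s_0$ and the patches, so that the following hold. Here $K^2\le P=O_m(K^3)$, and patch indices are taken modulo $P$.*

1. *$D(u_k,u_{k+1})=L$ and $D(u_k,u_{k-1})\ge3L/4$. For every other patch $w\neq u_k$, $D(u_k,w)\ge L$. Also, $D(s_0,w)\ge D(s_0,u_0)=L$ for every patch $w$.*
2. *Among the legs $u_0\to u_1,\dots,u_{P-1}\to u_0$ are $K$ crossings, which start at height $0$, run up and to the right, and have length at least $L$. On the $j$th crossing, the maximal sets of crumbs that a shortest path can visit are the sides of the $j$th menu. Shortest paths on the other legs meet no crumb.*
3. *A shortest path from $s_0$ to $u_0$ can visit either flag, but not both, and no other crumb. The flag $c_1$ lies above $s_0$ in the same column, and $c_2$ lies to its right in the same row.*

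By part 1, a shortest path on any leg, including $s_0\to u_0$, contains no intermediate patch. Such a patch would make the effective length at least $3L/2$.

### 5.2 Rewards

Let

$$A=\frac{(1-\gamma)\gamma^{L-1}}{1-\lambda\gamma},\qquad\delta=\min\{i\in\mathbb Z:\lambda^i<A\}.\tag{5.1}$$

As $L$ runs through the multiples of $16$, the numbers $\log_\lambda A$ form an arithmetic progression, so their fractional parts are periodic or dense. Hence there is a constant $\beta<1$ such that $\lambda^\delta\le\beta A$ for infinitely many $L$. We call these $L$ *admissible*.

Take a large admissible $L$ and apply Lemma 5.1 to the round from Section 4. Choose rationals

$$\eta_0,\dots,\eta_{P-1}\in[\lambda^{2\delta/P},\lambda^{\delta/(2P)}]\qquad\text{with}\qquad\prod_k\eta_k=\lambda^\delta,$$

and extend them periodically. Put $\rho_0=1$ and $\rho_{k+1}=\eta_k\rho_k$. Thus $\rho$ is decreasing and $\rho_{k+P}=\lambda^\delta\rho_k$. The nonzero rewards are

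$$\bar r_n(u_k)=\gamma^{\varphi(u_k)}\rho_k\quad(0\le k<P),\qquad\bar r_n(a)=\epsilon\,\gamma^{-h(a)}\mu_a\lambda^{n\mathbb 1(a=c_4)}\quad(a\in\mathcal C).\tag{5.2}$$

Here $\epsilon>0$ is a small rational. The flag constants $\mu_{c_1},\mu_{c_2}\in(0,1]$ remain free for now.

### 5.3 Optimal Behavior

A trajectory *follows the tour* if it takes a shortest path to $u_0$ and then, for each $k\ge0$, spends exactly $\delta$ consecutive steps at $u_k$ and takes a shortest path to $u_{k+1}$. All such trajectories visit the patches at the same times.

**Lemma 5.2 (Tour).** *For every sufficiently large admissible $L$, there is an $\epsilon>0$ such that every optimal trajectory follows the tour and visits the crumb of every singleton crossing. This holds for all $n$ and all choices of the flag constants.*

**Lemma 5.3 (Choice).** *Take $L$ sufficiently large and $\epsilon$ as in Lemma 5.2. Run the list of Lemma 4.1 repeatedly from the initial configuration on input $n$. At each fork crossing, every optimal trajectory visits exactly the target if the corresponding instruction fires, and exactly the source otherwise.*

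It remains to make the first step depend on the outcome. A flag that will be visited more often later is less valuable to collect now. We choose the flag constants so that the two flags are equally attractive from $s_0$ if the machine runs forever. Acceptance or rejection, however late, then breaks the tie (Appendix A.5).

## 6 Policy Composition and Natural Behavior

**Policy Composition** Generalized policy improvement (GPI) [10] selects an action in $\arg\max_a\max_{\pi\in\Pi}\bar r^\top\Phi_\lambda^\pi(s_0,a,\cdot)$ for a library $\Pi$. With the SR, the finite library of all deterministic stationary policies makes GPI optimal for every reward vector. No analogue holds for the $\lambda$R, even if the library contains history-dependent policies and is evaluated exactly.

**Corollary 6.1 (No Finite Library).** *In the room of Corollary 3.2, any rule that selects an action from the signs of finitely many fixed real polynomials in $\bar r$ is suboptimal for infinitely many $\bar r_n$. This includes GPI with any finite library and a fixed tie-breaking order.*

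**When to Leave and Where to Go** The residence time in (5.1) is a discounted marginal value rule [11]. The forager leaves once its next reward falls below the steady income equivalent to traveling to a fresh patch and remaining there. In our room, both this time and the order of the patches are simple. All of the difficulty lies in the routes between patches.

That difficulty arises because, in the model of [1], a reward is collected and depleted by *occupying* its cell. A nearly exhausted cell is then still worth passing through, so differences in visit counts can grow without bound. If harvesting takes time, they cannot.

**Proposition 6.2 (Deliberate Harvesting).** *Suppose that a cell pays, and its reward diminishes, only when the agent chooses to stay there. Then for rational data the optimal value is rational, the value and the optimal actions are computable, and some optimal trajectory is eventually periodic.*

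This is a discounted counterpart of the periodicity results in [7, 8], included for contrast.

## 7 Conclusion

**Limitations** Our rooms are very large, and their rewards span many orders of magnitude. The result also concerns exact optimality, since any fixed additive accuracy can be reached by finite-horizon enumeration. For the same reason, exact ties are unavoidable in part 1 of Theorem 3.1, although part 2 shows that the simulation itself survives perturbation. We have not settled whether comparing the optimal value with a given rational is decidable, or whether some single rational instance has no computable optimal trajectory.

The $\lambda$R compresses unbounded visit counts into a finite matrix for policy evaluation. We have shown that optimal control admits no comparable reduction, because an optimal agent can use those counts as the memory of a universal computer.

## References

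[1] T. Moskovitz, S. Hromadka, A. Touati, D. Borsa and M. Sahani. A state representation for diminishing rewards. arXiv:2309.03710, 2023.

[2] P. Dayan. Improving generalization for temporal difference learning: The successor representation. *Neural Computation*, 5(4), 1993.

[3] T. Moskovitz, S. R. Wilson and M. Sahani. A first-occupancy representation for reinforcement learning. *ICLR*, 2022.

[4] K. E. Trummel and J. R. Weisinger. The complexity of the optimal searcher path problem. *Operations Research*, 34(2), 1986.

[5] M. Prajapat, M. Mutný, M. N. Zeilinger and A. Krause. Submodular reinforcement learning. *ICLR*, 2024.

[6] P. P. Santos, A. Sardinha and F. S. Melo. Solving general-utility Markov decision processes in the single-trial regime with online planning. arXiv:2505.15782, 2025.

[7] D. Matula. A periodic optimal search. *American Mathematical Monthly*, 71(1), 1964.

[8] U. Lössner and I. Wegener. Discrete sequential search with positive switch cost. *Mathematics of Operations Research*, 7(3), 1982.

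[9] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[10] A. Barreto et al. Successor features for transfer in reinforcement learning. *NeurIPS*, 2017.

[11] E. L. Charnov. Optimal foraging, the marginal value theorem. *Theoretical Population Biology*, 9(2), 1976.

[12] H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.

[13] A. Blum, S. Chawla, D. R. Karger, T. Lane, A. Meyerson and M. Minkoff. Approximation algorithms for orienteering and discounted-reward TSP. *SIAM Journal on Computing*, 37(2), 2007.

[14] L. Rohwedder and R. Zenklusen. Strong and compact policies for submodular Markov decision processes via LP-based submodular orienteering. arXiv:2609.15539, 2026.

[15] O. Madani, S. Hanks and A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*, 147, 2003.

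[16] ais523. The Waterfall Model. Esolang wiki.

[17] D. B. Johnson. Efficient algorithms for shortest paths in sparse networks. *Journal of the ACM*, 24(1), 1977.

## Appendix A: Theoretical Analysis

### A.1 Proof of Lemma 4.1

**A Conditional Addition** Let $c_i$ be a non-flag register, let $\theta\in\mathbb Z$, and let $v$ be an integer vector on the registers with non-negative flag entries. We first implement

$$\text{if }z(c_i)>\theta,\text{ add }v\text{ to the registers},\tag{A.1}$$

starting and ending with a zero bus.

The first instruction has source $\{b_i,c_i\}$, target $\{b_{i+1}\}$, tested crumbs $c_i,b_{i+1}$ and threshold $\theta$. It fires exactly when $z(c_i)>\theta$. Every later instruction is a *shift*, meaning that it tests the two bus crumbs of its fork with threshold $0$. If the first instruction does not fire, the bus stays zero and no shift fires.

Suppose that it fires. Then $z(c_i)$ drops by one, and the bus holds $-1$ at $b_i$ and $+1$ at $b_{i+1}$. Plain shifts from $b_{j-1}$ to $b_j$, for $j=i,\dots,1$, move the $-1$ to $b_0$.

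The $+1$ can now be moved along any prescribed walk on $b_1,\dots,b_{m+1}$, since a shift from its position to a neighbor always fires. Crossing a plain fork leaves the registers unchanged. Crossing the $j$th register fork from $b_j$ to $b_{j+1}$ subtracts one from $z(c_j)$, and crossing it in the other direction adds one. Choose a walk that adds $v+\mathbf 1_{\{c_i\}}$, crosses the register fork of a flag only to add to it, and ends at $b_1$. A plain shift from $b_1$ to $b_0$ then clears the bus.

**One Machine Step** Let $E=2^\ell J$. We apply (A.1) in three stages.

1. For $i=0,\dots,\ell-1$: if $z(c_{4+i})>0$, add $2^iJ$ to $c_3$. Now $z(c_3)\in[0,E)$ encodes the state and the set of nonzero counters.
2. For $e=E-1,\dots,0$: if $z(c_3)>e-1$, add $q(e)-e-E$ to $c_3$, where $q(e)$ is the next state for code $e$. In the same addition, update the counters as $e$ prescribes, and add one to $c_1$ or $c_2$ if the state encoded by $e$ is accept or reject, respectively.
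3. If $z(c_3)>-E-1$, add $E$ to $c_3$.

In stage 2, the first test to succeed is the one for the true code $e$. It leaves $z(c_3)=q(e)-E<0$, so no later test in that stage succeeds. The test in stage 3 always succeeds and leaves $z(c_3)=q(e)$.

Each instruction changes each entry by at most one, so we may take $B$ to be the length of the list. The remaining claims hold by construction. ∎

### A.2 Proof of Lemma 5.1

**Crumbs** Put $W=(K+1)L$ and $T=(4m+8)W$. Place

$$b_i=W(2i+1,\ m+2-i),\qquad c_i=W(2i+2,\ 2m+3-i),\qquad s_0=W(4,\ 2m+1).$$

All crumb coordinates are multiples of $W$ in $[W,T/2-W]$, and no two crumbs share a row or column. Order cells coordinatewise. If $u\le v$, the sets that a shortest path from $u$ to $v$ can visit are exactly the chains in the box $[u,v]$.

Each menu consists of the maximal chains of crumbs in a strip:

- The column of $a$ contains only $a$.
- The rows from $b_{i+1}$ to $b_i$ contain only these two crumbs, which are incomparable.
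- For $1\le i\le m$, the columns from $b_i$ to $b_{i+1}$ contain only $b_i,c_i,b_{i+1}$. The only comparable pair is $b_i<c_i$.

**Crossings** Suppose that the $j$th menu has the strip $x^-\le x\le x^+$. Set $\alpha=x^--jL$ and $\alpha'=x^++jL$. Place an *entrance* patch at $(\alpha,-\alpha)$ and an *exit* patch at $(\alpha',T-\alpha')$. For a strip of rows, interchange the coordinates. Since $0<\alpha<\alpha'<T/2$ and $jL<W$, the box from entrance to exit contains exactly the crumbs of the strip. Each crossing has length $T$.

The entrances are distinct, and so are the exits. Indeed, the two orientations lie on opposite sides of the diagonal $x=y$, and within one orientation the residue of $\alpha$ or $\alpha'$ modulo $W$ determines $j$.

Let $u_0$ be the $K$th exit, $(6W+KL,\ T-6W-KL)$. The only crumbs in $[s_0,u_0]$ are the incomparable cells $c_1=s_0+(0,W)$ and $c_2=s_0+(2W,0)$. This proves part 3.

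**Ladders** From now on, use the coordinates $\xi=x-y$ and $h=x+y$, in which $d=\max\{|\Delta\xi|,|\Delta h|\}$. All points below have even $\xi$ and $h$, so they are cells. Entrances have $h=0$ and exits have $h=T$. In both cases, $\xi\in2L\mathbb Z$ and $|\xi|<T$.

Let $R=8(T-L)/L$ and $Z=8T-6L$. From each exit, build a *ladder* of patches with the same $\xi$. Its rung $i$ has

$$h=T+7iL/8,\qquad\varphi=-(R-i)L/8\qquad(0\le i\le R).$$

Rung $0$ is the exit, with $\varphi=L-T$. Rung $R$ has height $Z-L$ and $\varphi=0$.

**Outer Paths** We join each ladder to the next entrance by a path in $L\mathbb Z^2$ whose consecutive points are at distance $L$. Diagonal steps are therefore allowed.

There are $N=4T/L-1$ *lanes* $\xi\in L\mathbb Z$ with $|\xi|<2T$. Start a path in each lane at height $Z$. Choose a permutation of the lanes that sends the lane of exit $j$ to the lane of entrance $j+1$, with indices modulo $K$. Write it as a product of at most $N^2$ adjacent transpositions and perform one per step: every path rises by $L$, and two neighbors exchange lanes diagonally. The paths share no lattice point and end at a common height $Z'$.

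Continue the path now in lane $2T-g$ along straight segments through

$$(2T-g,Z'+g),\quad(2T+g,Z'+g),\quad(2T+g,-g),\quad(2T-g,-g),\quad(2T-g,0).$$

These continuations lie on the boundaries of strictly nested rectangles, so they are disjoint. They also never re-enter the region $|\xi|<2T$, $0<h\le Z'$.

Keep the $K$ paths that begin above ladders. Their lattice points, including the entrances, are the *outer patches*, on which we set $\varphi=0$. Every outer patch satisfies

$$h\le0\quad\text{or}\quad\xi\ge2T\quad\text{or}\quad h\ge Z.\tag{A.2}$$

The tour runs from each entrance to its exit, up the ladder, and along the outer path to the next entrance. Each ladder has between $K$ and $O_m(K)$ patches, and each outer path has $O_m(K^2)$. This gives the bounds on $P$. Take as the room any square containing all these cells in its interior. It contains every shortest path between them.

Every patch is at distance more than $L$ from every crumb, while legs other than crossings have length at most $L$. This completes part 2.

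**Effective Distances** Every leg has $D=L$. This is $T+(L-T)$ for a crossing, $7L/8+L/8$ on a ladder, and $L+0$ otherwise. For general pairs of distinct patches, there are four cases.

- *From any patch to an outer patch.* Here $d\ge L$ and $\varphi$ does not decrease, so $D\ge L$.
- *From an outer patch to rung $i$.* In the first two cases of (A.2), $d\ge T$ and the rung has $\varphi\ge L-T$. In the third, $d\ge L+7(R-i)L/8$. Either way, $D\ge L$.
- *Within one ladder.* Going up $i$ rungs has $D=iL$, and going down $i$ rungs has $D=3iL/4$. This is below $L$ only for a step to the tour predecessor.
- *Between different ladders.* Here $d\ge2L$ and $|\Delta\varphi|\le d/7$, so $D\ge12L/7$.

Finally, put $\varphi(s_0)=-h(s_0)$. For an outer patch $w$, we have $D(s_0,w)\ge h(s_0)\ge L$. For a rung $w$,

$$D(s_0,w)\ge(T-h(s_0))+(L-T)+h(s_0)=L,$$

with equality at $u_0$. ∎

### A.3 Proof of Lemma 5.2

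**Choice of $L$** As $L\to\infty$, both $\delta$ and $K$ are $\Theta(L)$, so $P$ lies between $\Omega(L^2)$ and $O(L^3)$. Uniformly in $k$, we therefore have $\eta_k\to1$ and $1-\eta_k=\Omega(L^{-2})$. In contrast, $\omega:=P\gamma^{L/2}$ and $\gamma^{-L/4}\lambda^\delta\le\gamma^{3L/4-1}$ decay exponentially. For large admissible $L$ and all $k$, it follows that

$$\omega<(1-\gamma)\min\{1-\eta_k,\ \eta_k-\beta\},\tag{A.3}$$

$$y_k:=\max\{\gamma\eta_k,\ \eta_k\eta_{k+1},\ \gamma^{-L/4}\lambda^\delta/\eta_{k-1}\}+\omega<\eta_k.\tag{A.4}$$

For integers $i\ge1$, define $G(i,y)=y\gamma^{i+L-1}-(\lambda\gamma)^i$. Then

$$G(i+1,y)-G(i,y)=(1-\gamma)\gamma^{i+L-1}(\lambda^i/A-y).\tag{A.5}$$

Recall that $\lambda^{\delta-1}/A\ge1$ and $\lambda^\delta/A\le\beta$. For $y\in(\beta,1)$, the function $G(\cdot,y)$ thus increases strictly up to $i=\delta$ and then decreases strictly to $0$. By (A.3), this applies to both $y=\eta_k$ and $y=\eta_k+\omega$. In particular, $G(\delta,\eta_k)>0$.

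**Income from Patches** Suppose that a trajectory has followed the tour up to its arrival at $u=u_k$, where $k\ge0$ is not reduced modulo $P$. Reset time to zero. For $0\le j<P$, the current reward of $u_{k+j}$ is $\gamma^{\varphi(u_{k+j})}\rho_{k+j}$.

We measure income from patches in units of $\gamma^{\varphi(u)}\rho_k/(1-\lambda\gamma)$. Our benchmark is the continuation that follows the tour to $u_{k+1}$ and stays there forever. It earns exactly $1+G(\delta,\eta_k)$. A continuation that never visits another patch earns at most $1$, which is less.

For any other continuation, let $w=u_{k+j}$, with $1\le j<P$, be the first other patch it visits. Suppose that it visits $u$ exactly $i\ge1$ times before then. It reaches $w$ at time $i-1+d(u,w)+e$ for some integer $e\ge0$. Here $e=0$ exactly when those visits are consecutive and are followed by a shortest path.

By (2.2), its income is bounded as follows.

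- The first $i$ visits to $u$ contribute at most $1-(\lambda\gamma)^i$.
- All visits to $w$ contribute at most $\gamma^{i-1+e+D(u,w)}\rho_{k+j}/\rho_k$.
- For each patch $w'\ne w$, including $u$, the visits after reaching $w$ contribute at most $\gamma^{i-1+D(u,w)+D(w,w')}\le\gamma^{i-1+3L/2}$.

The total is at most $1+G(i,y)$, where

$$y=\gamma^{e+D(u,w)-L}\rho_{k+j}/\rho_k+\omega.$$

A continuation can deviate from the tour in two ways.

*Wrong destination or a delay.* If $j\ne1$ or $e>0$, Lemma 5.1 gives $y\le y_k$. The three terms of the maximum in (A.4) cover $j=1$, $1<j<P-1$ and $j=P-1$, respectively. For every $i$,

$$G(i,y_k)<G(i,\eta_k)\le G(\delta,\eta_k).$$

Since $G(i,y_k)\to0<G(\delta,\eta_k)$, the supremum over $i$ is also strictly below $G(\delta,\eta_k)$.

*Wrong residence time.* If $j=1$, $e=0$ and $i\ne\delta$, then $y=\eta_k+\omega$, and it suffices to consider $i=\delta\pm1$. By (A.5) and (A.3),

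$$G(\delta+1,\eta_k+\omega)-G(\delta,\eta_k)\le\gamma^{\delta+L-1}\big[\omega-(1-\gamma)(\eta_k-\beta)\big]<0,$$

$$G(\delta-1,\eta_k+\omega)-G(\delta,\eta_k)\le\gamma^{\delta+L-2}\big[\omega-(1-\gamma)(1-\eta_k)\big]<0.$$

The first leg is similar but has no residence term. In units of $\gamma^{\varphi(s_0)+L}/(1-\lambda\gamma)$, going directly to $u_0$ and staying there earns $1$. A trajectory that does not begin with a shortest path to $u_0$ earns at most $\max\{\gamma,\eta_0\}$ from its first patch and at most $\omega$ from the others. By (A.3), the sum is less than $1$.

These gaps depend only on $k$ modulo $P$. Hence there is a $\Delta>0$ such that, in the original reward units, every deviation at stage $k$ earns at least $\Delta\lambda^{\delta\lfloor k/P\rfloor}$ less from patches than the benchmark. Every deviation on the first leg earns at least $\Delta$ less.

**Income from Crumbs** Choose $\epsilon$ with $\epsilon|\mathcal C|\gamma^{-T}/(1-\lambda)\le\Delta/2$. The crumbs can then pay at most $\Delta/2$ in total, so an optimal trajectory does not deviate on the first leg.

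Suppose inductively that it has followed the tour up to its arrival at $u_k$. It has visited the crumb on every singleton crossing so far. Otherwise, rerouting that crossing would add a visit to the crumb without changing any other visit to a rewarded cell, contradicting optimality by (2.1).

Each crumb has therefore been visited at least $\delta\lfloor k/P\rfloor$ times. The crumbs can still pay at most $\tfrac12\Delta\lambda^{\delta\lfloor k/P\rfloor}$, which cannot compensate for a deviation. So the trajectory follows the tour to $u_{k+1}$. ∎

### A.4 Proof of Lemma 5.3

We additionally require $\gamma^L|\mathcal C|/(1-\lambda)\le(1-\nu)/3$. Define the *weight* of a crumb $a$ as its current reward multiplied by $\gamma^{h(a)}/\epsilon$. A crossing that begins at time $t$ can visit $a$ only at time $t+h(a)$. Such a visit contributes $\epsilon\gamma^t$ times the weight of $a$ to the return.

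Fix an optimal trajectory. Initialize $z$ to zero, except that $z(c_4)=n$ and a flag visited on the first leg has entry $1$. Flags are never tested, so this last convention does not affect which instructions fire.

Suppose that the claim has held at all earlier forks. Each crumb $e$ then has weight

$$\mu_e\lambda^{z(e)+o(e)}.$$

This holds initially by (5.2). It is preserved because a singleton raises the offset of its crumb, while a fork adds $\mathbf 1_C$ to $o$ and, if it fires, adds $\mathbf 1_{C'}-\mathbf 1_C$ to $z$.

At the current fork, the first condition of (4.1) makes $a'$ heavier than $a$ exactly when $z(a)-z(a')>\theta$. Let $H$ be the larger of their weights. The smaller is at most $\nu H$.

At least one tested crumb is on the bus, where $z\le1$ and $\mu>\lambda$. Thus $H\ge\lambda^{2+\max\{o(a),o(a')\}}$. By the second condition of (4.1), every untested crumb has weight at most $\lambda^{M-B-2}H\le(1-\nu)H/3$.

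A fork contains at most one untested crumb, and all later crossings begin at least $L$ steps later. If the trajectory misses the heavier tested crumb, its entire remaining income from crumbs, in units of $\epsilon\gamma^t$, is therefore at most

$$\nu H+\frac{1-\nu}{3}H+\frac{\gamma^L|\mathcal C|}{1-\lambda}H\ \le\ H-\frac{1-\nu}{3}H.\tag{A.6}$$

Rerouting this crossing through the heavier crumb earns at least $H$ and leaves the income from patches unchanged. So the trajectory visits the heavier crumb. By (2.1), it visits the whole side containing that crumb. ∎

### A.5 Proof of Theorem 3.1

**Part 1** By Lemmas 5.2 and 5.3, all optimal trajectories visit the same rewarded cells at the same times from their first arrival at $u_0$ onward. Let $I_i$ be the set of these times for the flag $c_i$.

Let $I_i^0\subseteq I_i$ consist of the visits on singleton crossings. This set is periodic, so $F(I_i^0)$ is rational. It does not depend on $n$, $\epsilon$ or the flag constants. By Lemma 4.1, $I_1\ne I_1^0$ exactly when the machine accepts, and $I_2\ne I_2^0$ exactly when it rejects.

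Put $d_i=h(c_i)-h(s_0)$. Passing through $c_i$ on the first leg changes its $\lambda$R entry from $F(I_i)$ to $\gamma^{d_i}+\lambda F(I_i)$. The resulting gain in return is

$$\epsilon\gamma^{-h(s_0)}\mu_{c_i}\psi_i(I_i),\qquad\text{where}\quad\psi_i(I)=1-(1-\lambda)\gamma^{-d_i}F(I).$$

By (2.2), $\psi_i(I)\in(0,1]$ whenever $\min I>d_i$. We can replace the first leg of an optimal trajectory by any other shortest path, so the optimal first legs are exactly those with the largest gain. Now set

$$\mu_{c_1}=\psi_2(I_2^0),\qquad\mu_{c_2}=\psi_1(I_1^0).$$

If the machine neither accepts nor rejects, the two gains are equal and positive. If it accepts, (2.1) makes the gain from $c_1$ strictly smaller. If it rejects, the gain from $c_2$ is strictly smaller. A shortest path through $c_1$ begins with *up*, and one through $c_2$ begins with *right*.

**Part 2** Take $b=b_1$ and $c=c_1$. They can be consecutive rewarded cells only within a crossing for the first register fork. This occurs exactly when an instruction involving $c_1$ fires, and hence if and only if the machine accepts.

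For robustness, consider the two quantitative comparisons used above. In Appendix A.3, the margin and the returns being compared are bounded below and above, respectively, by constant multiples of $\lambda^{\delta\lfloor k/P\rfloor}$. In (A.6), the same holds for incomes from crumbs with constant multiples of $H$, and the incomes from patches cancel exactly. None of these constants depends on $n$ or on time.

A relative perturbation of size $\epsilon_0$ changes each income by at most a fraction $\epsilon_0$. For small $\epsilon_0$, both comparisons therefore remain strict. The uses of (2.1) require only that the crumb rewards stay positive. ∎

### A.6 Proofs of Corollaries 3.2 and 6.1

Take a counter machine that runs the $n$th Turing machine on input $n$, accepts if the output is $0$, and rejects if the output is $1$. Its accepted and rejected sets are each $\Sigma_1^0$-complete, and no computable set separates them [12].

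By Theorem 3.1, *right* is optimal under $\bar r_n$ exactly when $n$ is not rejected. This proves $\Pi_1^0$-hardness. For membership, enumerating trajectories of length $t$ approximates each optimal action value within $\gamma^t\|\bar r\|_\infty/(1-\gamma)$. Suboptimality of an action is therefore semidecidable.

An algorithm that always halts, and is correct whenever the optimal action is unique, would separate the accepted set from the rejected set. This proves Corollary 3.2.

Along $\bar r_n$, a fixed polynomial in the rewards is a polynomial in $\lambda^n$, so its sign is eventually constant. Any rule as in Corollary 6.1 thus selects the same action for all large $n$. Both the accepted and the rejected sets are infinite, so that action is suboptimal infinitely often. ∎

### A.7 Proof of Proposition 6.2

Assume that $\bar r\ne0$, and let $d_{\max}$ be the diameter of the room. Suppose that an optimal trajectory stays at a cell whose current reward $r$ is below the current maximum $r_{\max}$. Its return from that moment is $r+\gamma V$, where the optimal continuation satisfies $V\ge\gamma^{d_{\max}}r_{\max}$. Omitting this step would return at least $V$. Hence

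$$r\ge(1-\gamma)\gamma^{d_{\max}}r_{\max},$$

and this also holds trivially when $r=r_{\max}$.

Along any optimal trajectory, the ratio of the smallest positive reward to the largest is therefore at least the minimum of its initial value and $\lambda(1-\gamma)\gamma^{d_{\max}}$. Every ratio of positive rewards is an initial ratio times an integer power of $\lambda$. After division by its maximum, the reward vector thus stays in an explicit finite set.

Cells paired with these normalized vectors form a finite deterministic MDP containing all optimal trajectories. Its rewards are rational, and renormalization gives each transition a rational discount of at most $\gamma$. It has a deterministic stationary optimal policy, whose trajectory is eventually periodic. Linear programming gives its rational value and its optimal actions. ∎

## Appendix B: Additional Related Work

**Search Theory** Normalize $\bar r$ to be a prior over the location of a stationary target, and suppose that each step in the target's cell overlooks it with probability $\lambda$. Then $(1-\lambda)$ times the return equals $\mathbb E[\gamma^{\text{detection time}}]$. Corollary 3.2 therefore shows that the discounted searcher path problem is undecidable on a fixed grid. Trummel and Weisinger [4] proved NP-hardness of its finite-horizon and mean-time versions on graphs. In the box model of Lössner and Wegener [8], inspecting a box has its own cost, as harvesting does in Proposition 6.2.

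**Planning with Non-Additive Rewards** The case $\lambda=0$ is the discounted-reward traveling salesman problem of Blum et al. [13]. For finite-horizon submodular rewards, Prajapat et al. [5] prove hardness of approximation, and Rohwedder and Zenklusen [14] give a logarithmic approximation in quasi-polynomial time. Santos et al. [6] prove NP-hardness for truncated single-trial general utilities. All of these problems can be solved by finite enumeration. Undecidability is known for general partially observable MDPs through probabilistic automata [15]. Those reductions encode computation in hidden stochastic dynamics, whereas the dynamics here are those of an empty grid.

**Techniques** Reduction from counter machines follows Minsky [9]. Computing by repeatedly comparing quantities and adding fixed amounts to them is also the idea behind the Waterfall Model [16], where the update rule is prescribed rather than derived from optimality. The effective distance of Section 5.1 is the usual reweighting of shortest paths by a potential [17].
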